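# Separation in place of curvature: minimax rates for conditional modes in linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known rates for quantile-based estimators of the conditional mode require a unique mode with nonzero curvature. We drop both requirements and find the minimax rates for the error at a random design point. We assume a linear quantile model with bounded regressors that have a bounded density, smoothness of order $\alpha>2$ on a trimmed range of quantile levels, and the separation condition $\|\beta'(\tau)-\beta'(\tau')\|\ge c|\tau-\tau'|$ on the coefficient curve. This condition is generic when there are at least two nonconstant regressors. For $\alpha=3$, the minimax mean absolute error has the classical order $n^{-2/7}$. The minimax root mean square error has order $(\log n/n)^{3/14}$, and unimodality removes only the logarithm. Difference-quotient estimators of sufficient order, with bandwidths satisfying $h\to0$ and $nh^5\to\infty$, can attain the minimax $L^q$ rate if and only if $q\ge3/2$. For the set of all local modes and $\alpha=3$, the minimax mean Hausdorff error has order $n^{-1/7}$.

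## 1. Introduction

Modal regression describes an outcome by its most likely value given the regressors. Ota, Kato and Hara [11] proposed to estimate this value by fitting a linear quantile regression and minimizing a difference quotient of the fitted quantile function. At a fixed design point their estimator has a Chernoff limit. Its rate can approach $n^{-1/4}$ for densities with three derivatives, whatever the number of regressors.

Zhang, Kato and Ruppert [18] replaced the difference quotient by a smooth kernel. They obtained the rate $n^{-2/7}$, with a logarithmic loss for the uniform error. Both papers assume that the mode is unique and that the density has a negative second derivative there, and the uniform result needs this derivative to stay away from zero. These assumptions are mild at one design point, but restrictive over the whole support. They fail when one peak overtakes another as the regressors vary, or when a peak flattens.

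In this paper we ask how well the modal function can be estimated without them. We measure the error at an independent copy of the regressors, as in the simulations of [11]. In place of uniqueness and curvature we assume that the derivative of the coefficient curve separates the quantile levels. For smoothness $\alpha>2$ and bounded regressors with a bounded density, we find the exact order of the minimax $L^q$ error for every $1\le q<\infty$. For $\alpha=3$, the case considered in [11, 18], the results include the following.

| Problem | Mean absolute error | Root mean square error |
|---|---|---|
| Global mode | $n^{-2/7}$ | $(\log n/n)^{3/14}$ |
| Global mode, unimodal densities | $n^{-2/7}$ | $n^{-3/14}$ |
| Global mode, five-point quotient of [11], best $h$ with $nh^5\to\infty$ | $n^{-1/4}$ | $(\log n/n)^{3/14}$ |
| All local modes, Hausdorff distance | $n^{-1/7}$ | $n^{-1/14}$ |

Thus the classical rate survives in mean absolute error, without even a logarithmic loss. In root mean square error, no estimator attains $n^{-1/4}$ uniformly over our class. This remains true if the limit theorem of [11] is required to apply at every design point. For that loss, the five-point quotient suggested in [11, Remark 3] is already rate optimal.

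Lower bounds for a nondegenerate unconditional mode go back to Has'minskii [9] and Romano [13]. Arias-Castro, Qiao and Zheng [2] treat other peak shapes. Without regressors, some condition on the peak is needed even for uniform consistency. Finn and Horta [8] study another smoothed version of the quantile approach, again for a unique mode. Chen et al. [6] estimate multiple local modes under the assumption that all stationary points are nondegenerate. The extension of the quantile approach to local modes was raised in [11]. Our result for that problem allows modes to appear and disappear.

The main technical step is an averaged growth inequality, Proposition 1. In a linear quantile model, the regressors act as a random linear perturbation of the function that the modal quantile level minimizes. It is well known in optimization that such perturbations stabilize minimizers; see [3] for discrete problems. We borrow the use of coordinatewise monotonicity from work on online learning [1, 14], and the case $q=1$ of our inequality is close to the stability bound of Suggala and Netrapalli [14]. The case $q=2$ is related to the stability of gradients of convex functions in [5]. A covering argument gives the inequality for all $q\ge1$ with no logarithmic loss, which is what the exact rates require.

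Section 2 introduces the model and the estimators. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2. Setup and estimators

Let $(Y_1,X_1),\dots,(Y_n,X_n)$ be i.i.d. copies of $(Y,X)$, where $X=(1,Z^T)^T$, $Z\in\mathbb R^p$, and $p\ge1$ is fixed. We write $x=(1,z^T)^T$ and denote the support of $X$ by $\mathcal X$. We assume that $Y$ has a conditional density $f(y\mid x)$ and conditional quantile function
$$Q_x(\tau)=x^T\beta(\tau),\qquad \tau\in(0,1).$$
Put $\gamma=\beta'=(\gamma_0,\dots,\gamma_p)^T$. The sparsity function is
$$s_x(\tau)=x^T\gamma(\tau)=1/f(Q_x(\tau)\mid x).$$

Fix $\varepsilon\in(0,1/2)$, and let $T=[\varepsilon,1-\varepsilon]$ and $T^+=[\varepsilon/2,1-\varepsilon/2]$. Let $\tau_x$ be the smallest minimizer of $s_x$ on $T$, and set $m(x)=Q_x(\tau_x)$. This is the conditional mode whenever the modal level lies in $T$, as assumed in [11]. In all our lower bounds, every local mode has its level in the interior of $T$.

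Let $\hat\beta(\tau)$ be a basic solution of the quantile regression problem [10], and let $\hat Q_x(\tau)=x^T\hat\beta(\tau)$. We use two estimators of $\gamma$, each with a bandwidth $h=h_n\to0$. The *kernel estimator*, as in [18], is
$$\hat\gamma(\tau)=\frac1h\int K'(v)\hat\beta(\tau-hv)\,dv. \tag{1}$$
Here $K\in C^\infty$ is supported in $[-1,1]$ and integrates to one, and its moments of orders $1,\dots,\lceil\alpha\rceil-1$ vanish. The *difference-quotient estimator* is
$$\hat\gamma(\tau)=\frac1h\sum_{k=-k_0}^{k_0}c_k\hat\beta(\tau+kh). \tag{2}$$
Here the weights are fixed, and $\sum_kc_kP(k)=P'(0)$ for every polynomial $P$ of degree at most $\lceil\alpha\rceil$. For $\alpha\le4$, the five-point formula in [11, Remark 3] is an example.

In either case, $\hat\tau_x$ is a measurable minimizer of $\hat s_x=x^T\hat\gamma$ on $T$, and $\hat m(x)=\hat Q_x(\hat\tau_x)$. Since we assume no moments of $Y$, we truncate all estimated modes to $[-\log n,\log n]$.

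## 3. Minimax rates

### 3.1. The global mode

Fix $\alpha>2$. The $C^a$ norm bounds the derivatives up to order $\lceil a\rceil-1$, together with the Hölder constant of order $a-\lceil a\rceil+1$ of the last one.

**Assumption 1.** For a constant $M$:

1. $Z$ takes values in $[-1,1]^p$ and has a density bounded by $M$.
2. $\|\beta\|_{C^{\alpha+1}(T^+)}\le M$, and $s_x(\tau)\ge1/M$ for $x\in\mathcal X$ and $\tau\in T^+$.
3. $\|\gamma(\tau)-\gamma(\tau')\|\ge|\tau-\tau'|/M$ for $\tau,\tau'\in T$.

Let $\mathcal P$ be the class of such distributions. We fix $M\ge M_0(\alpha,p,\varepsilon)$, with $M_0$ large enough that $\mathcal P$ contains the examples in the Appendix. Constants do not depend on $n$ or on the member of $\mathcal P$.

Condition 2 with $\alpha=3$ corresponds to the smoothness assumptions of [11]. Condition 3 is the separation condition. It allows ties between peaks, and it allows a conditional density to be exactly flat at its top.

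**Remark 1** (The separation condition). Condition 3 holds if some linear combination of the coefficient functions is strongly convex in $\tau$. This is the case in the example of [11, Remark 1].

For $p\ge2$ the condition is generic in the following sense. The divided differences of $\gamma$, extended to the diagonal, form a Lipschitz image of $T^2$. This is a compact null set in $\mathbb R^{p+1}$. Hence for every $\beta\in C^{\alpha+1}$ and almost every vector $v$, the curve $\beta(\tau)+\tau^2v$ satisfies Condition 3 for some $M$.

The condition cannot simply be deleted. Under Conditions 1 and 2 alone, the minimax risk does not tend to zero; see the end of Section A.4.

To see what replaces curvature, define
$$\rho_x(\tau)=s_x(\tau)-s_x(\tau_x),\qquad D_x(r)=\max\{|\tau-\tau_x|:\tau\in T,\ \rho_x(\tau)\le r|\tau-\tau_x|\}.$$
An $r$-Lipschitz perturbation of $s_x$ moves its minimizer by at most $D_x(r)$. Uniform quadratic growth of $\rho_x$ would give $D_x(r)\le Cr$ for all $x$.

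**Proposition 1** (Growth on average). *Under Assumption 1, for all $q\ge1$, $A>0$ and $\delta_0>0$, with $\delta_k=2^{-k}\delta_0$,*
$$\sum_{k\ge0}\delta_k^q\,\mathbb P\{D_X(A\delta_k^{1-q})\ge\delta_k\}\le CA. \tag{3}$$
*In particular, $\mathbb E[D_X(r)]\le Cr$. Almost surely, $s_X$ has a unique minimizer on $T$, and $f^{(2)}(m(X)\mid X)<0$ if that minimizer is interior.*

Let $X^*$ be a copy of $X$ that is independent of the sample. For a class $\mathcal Q$ of distributions, put
$$\mathcal R_q(\hat m,\mathcal Q)=\sup_{P\in\mathcal Q}\mathbb E_P|\hat m(X^*)-m(X^*)|^q,\qquad \mathcal R_q^*(\mathcal Q)=\inf_{\hat m}\mathcal R_q(\hat m,\mathcal Q).$$
The infimum is over all estimators. The $L^q$ error is the $q$th root of this risk.

**Theorem 1** (Minimax rates). *For $\alpha>2$,*
$$\mathcal R_q^*(\mathcal P)\asymp\begin{cases}n^{-(\alpha+q-2)/(2\alpha+1)},&1\le q<2,\\[2pt] (\log n/n)^{\alpha/(2\alpha+1)},&2\le q<\infty.\end{cases}$$
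*The kernel estimator attains these rates, with $h=n^{-1/(2\alpha+1)}$ in the first case and $h=(\log n/n)^{1/(2\alpha+1)}$ in the second.*

For every $q>1$, the $L^q$ error is therefore polynomially larger than the classical $n^{-(\alpha-1)/(2\alpha+1)}$. Competition between peaks is not the only cause. Let $\mathcal U\subset\mathcal P$ be the subclass in which $Z$ has support $[-1,1]^p$ and every conditional density is unimodal, meaning nondecreasing and then nonincreasing.

**Theorem 2** (Unimodal densities). *For $\alpha>2$,*
$$\mathcal R_q^*(\mathcal U)\asymp\begin{cases}n^{-(\alpha+q-2)/(2\alpha+1)},&1\le q\le5/2,\\[2pt] n^{-1/2},&5/2\le q<\infty.\end{cases}$$

**Remark 2** (Least favorable models). The lower bound for $q\le5/2$ uses models that satisfy the distributional hypotheses of [11, Theorem 1] at every design point. Their curvature is nonzero everywhere. It is of order $\lambda=n^{-(\alpha-2)/(2\alpha+1)}$ on a set of design points with probability of order $\lambda$, and there the error is of order $n^{-1/(2\alpha+1)}$. A pointwise limit theorem for a fixed model does not detect this contribution.

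### 3.2. Difference quotients

The next result determines when the cube root behavior of a difference quotient affects the minimax rate.

**Theorem 3** (Optimality of difference quotients). *Let $\alpha>2$, and let $\hat m$ be based on (2).*

*(a) If $q\ge3/2$, then $\mathcal R_q(\hat m,\mathcal P)\asymp\mathcal R_q^*(\mathcal P)$ for the bandwidths in Theorem 1.*

*(b) If $1\le q\le3/2$, then for every deterministic bandwidth sequence with $h\to0$ and $nh^5\to\infty$,*
$$\mathcal R_q(\hat m,\mathcal P)\asymp h^{\alpha+q-2}+(nh^2)^{-q/3}.$$
*The best $L^q$ error among these bandwidths has order $n^{-(\alpha+q-2)/(3\alpha+5q-6)}$. For $q<3/2$ this is polynomially larger than the minimax error.*

**Remark 3** (Two extensions). The upper bounds in Theorems 1 and 3 use Condition 3 only through
$$|\tau-\tau_x|\le C_0\max\Big\{\rho_x(\tau)^{1/2},\ \max_{1\le j\le p}|\gamma_j(\tau)-\gamma_j(\tau_x)|\Big\},\qquad x\in\mathcal X,\ \tau\in T. \tag{4}$$
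They therefore also cover models in which $\rho_x$ has uniform quadratic growth, such as location-scale models with a unique nondegenerate mode.

For $\alpha=3$ and $q=1$, the upper bound in Theorem 3(b) also holds for the basic two-point quotient of [11]. The proof in that case needs only that the bias has derivative $O(h^2)$. So that estimator keeps the rate $n^{-1/4}$ in mean absolute error over $\mathcal P$.

### 3.3. Multiple local modes

Let $\mathcal M(x)$ be the image under $Q_x$ of the set of local minimizers of $s_x$ on $T$. Its plug-in estimator is the image under $\hat Q_x$ of the set of local minimizers of $\hat s_x$ on $T$, computed from (1). Write $d_H$ for the Hausdorff distance.

**Theorem 4** (Local modes). *For $\alpha>2$ and $1\le q<\infty$,*
$$\inf_{\hat{\mathcal M}}\sup_{P\in\mathcal P}\mathbb E_P\big[d_H(\hat{\mathcal M}(X^*),\mathcal M(X^*))^q\big]\asymp n^{-(\alpha-2)/(2\alpha+1)}.$$
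*The plug-in estimator with $h=n^{-1/(2\alpha+1)}$ attains this rate.*

In mean error, the global mode is thus as hard to estimate as the first derivative of a univariate density. The set of local modes is as hard as the second derivative.

## 4. Discussion

Under Assumption 1, variation in the regressors supplies enough curvature on average to preserve the classical rate in mean absolute error, but not in any higher $L^q$ norm. Kernel smoothing improves the worst-case rate of difference quotients only for $q<3/2$.

Our bandwidths depend on $\alpha$, the search used for Theorem 2 depends on $M$, and the constants depend on $p$. We have not treated adaptation, growing dimension, or smoothness $\alpha\le2$.

## Appendix A. Proofs

### A.1. Preliminaries

Throughout, $n$ is large, $I(\cdot)$ is an indicator, and $\|\cdot\|_k$ is the $L^k$ norm with respect to the sample.

If $z\in[-1,1]^p$ and $|x^Tv|\le\|v\|/2$, then $|v_j|\ge c\|v\|$ for some $j\ge1$. Integrating over that coordinate and using Condition 1 gives
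$$\mathbb P(|X^Tv|\le t)\le Ct/\|v\|,\qquad v\ne0,\ t>0. \tag{5}$$
In particular, $J(\tau)=\mathbb E[XX^T/s_X(\tau)]$ has a bounded Lipschitz inverse on $T^+$.

Let $U_i=F(Y_i\mid X_i)$, which is uniform and independent of $X_i$. Put
$$R=\hat\beta-\beta,\qquad \Lambda(\tau)=J(\tau)^{-1}\frac1n\sum_{i=1}^n\{\tau-I(U_i\le\tau)\}X_i .$$
The following is a uniform version of the Bahadur representation in [11, Lemma 3].

**Lemma 1.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le C/n$ for which the following statements hold. All levels range over $[2\varepsilon/3,1-2\varepsilon/3]$, and $\delta\ge n^{-1/3}$.*

*(a) On $\Omega$, $\sup\|R\|\le C(\log n/n)^{1/2}$ and $\sup\|R-\Lambda\|\le C(\log n/n)^{3/4}$.*

*(b) On $\Omega$, $\sup_{|t-\tau|\le\delta}\|R(t)-R(\tau)\|\le C(\delta\log n/n)^{1/2}$, the supremum being over both levels.*

*(c) For each fixed $\tau$ and $k\ge2$, $\big\|I(\Omega)\sup_{t:|t-\tau|\le\delta}\|R(t)-R(\tau)\|\big\|_k\le C_k(\delta/n)^{1/2}$.*

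*Proof.* We use two standard bounds for uniformly bounded classes of VC type.

- If the variances are at most $\sigma^2$, where $\sigma^2\ge\log n/n$, then the centered sample means are uniformly at most $C\sigma(\log n/n)^{1/2}$ with probability at least $1-n^{-2}$. This follows from [7, Corollary 5.1] and [4].
- The $L^k$ norm of their supremum is at most $C_kn^{-1/2}$ times the $L^k$ norm of the empirical $L^2$ norm of an envelope [16, Theorem 2.14.1].

Let $\Psi_n(b,\tau)=n^{-1}\sum_i\{\tau-I(Y_i\le X_i^Tb)\}X_i$, with mean $\Psi(b,\tau)$. Almost surely, no fit has more than $p+1$ zero residuals. The subgradient condition therefore gives $\|\Psi_n(\hat\beta(\tau),\tau)\|\le C/n$. By the first bound, $\|\Psi(\hat\beta(\tau),\tau)\|\le C(\log n/n)^{1/2}$.

For a unit vector $v$, the function $t\mapsto-v^T\Psi(\beta(\tau)+tv,\tau)$ is nondecreasing, and it is at least $ct$ on a fixed interval $[0,t_0]$. This proves the first half of (a).

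For $\|b-\beta(\tau)\|\le C(\log n/n)^{1/2}$, the summands of $\Psi_n(b,\tau)-\Psi_n(\beta(\tau),\tau)$ have variance $O((\log n/n)^{1/2})$. Also,
$$\Psi(b,\tau)=-J(\tau)(b-\beta(\tau))+O(\|b-\beta(\tau)\|^2).$$
The first bound now gives the second half of (a).

This remainder is $o((\delta/n)^{1/2})$, so it suffices to prove (b) and (c) for $\Lambda$, with $\delta\le1$. Over $|t-\tau|\le\delta$, the increments of its summands have envelope $C\{\delta+I(|U-\tau|\le\delta)\}$. The first bound, applied at dyadic values of $\delta$, gives (b). The second gives (c), since $n\delta\ge1$. ∎

On $\Omega$ we have
$$\hat m(x)-m(x)=Q_x(\hat\tau_x)-Q_x(\tau_x)+O((\log n/n)^{1/2}),$$
and $Q_x$ is uniformly bi-Lipschitz on $T$. The event $\Omega^c$ contributes $O((\log n)^q/n)$ to the risk. Both error terms are negligible in all four theorems. It therefore suffices to study the estimated quantile levels on $\Omega$.

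**A family of models.** All the lower bounds use one construction. Let $Z$ be uniform on the cube, and put $u=\tau-1/2$ and $\ell=(1/2-\varepsilon)/4$. Fix an even, convex, $C^\infty$ function $\phi$ on $(-1/2,1/2)$ such that:

- $\phi=0$ on $[-\ell,\ell]$ and $\phi'(2\ell)\ge2$;
- near $\pm1/2$, $\phi$ is an increasing affine function of $(1/4-u^2)^{-1}$.

Let $g\in C^\infty[-1/2,1/2]$ satisfy $\|g\|_\infty,\|g'\|_\infty\le1/2$. Define the distribution $P_g$ by
$$s_x^g(\tau)=2+\phi(u)+g(u)-z_1u,\qquad Q_x^g(\tau)=\int_\varepsilon^\tau s_x^g(t)\,dt. \tag{6}$$
Then $s_x^g\ge1$, and all its stationary points satisfy $|u|<2\ell$. The conditional densities are smooth on $\mathbb R$, with exponential tails and bounded derivatives. Condition 3 holds because $\gamma_1=-u$. The functions $g$ used below have uniformly bounded $C^\alpha$ norms, so $P_g\in\mathcal P$.

Suppose that $g-\tilde g$ has integral zero and is supported in an interval $S\subset[-4\ell,4\ell]$. The two quantile functions then agree for $u\notin S$, and they differ by at most $|S|\,\|g-\tilde g\|_\infty$ everywhere. The same bound holds for the distribution functions. Hence the conditional densities agree outside an interval of length $O(|S|)$. Inside it they are bounded below and differ by $O(\|g-\tilde g\|_\infty)$. It follows that
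$$\chi^2(P_g,P_{\tilde g})\le C|S|\,\|g-\tilde g\|_\infty^2. \tag{7}$$

We use Assouad's argument [15, Chapter 2] in the following form.

**Lemma 2.** *Consider models (6) indexed by $\sigma\in\{0,1\}^N$, and disjoint intervals $V_1,\dots,V_N\subset[-1,1]$. Suppose that any two models differing only in $\sigma_j$ have $\chi^2$ divergence at most $C/n$, and that their targets are at distance at least $\Delta$ whenever $z_1\in V_j$. Then the maximal risk of every estimator is at least $c\Delta^q\sum_j|V_j|$.*

*Proof.* For such a pair, the two sample distributions have bounded $\chi^2$ divergence. The integral of the minimum of their densities is therefore bounded below. By the triangle inequality, the two risks at any $x$ with $z_1\in V_j$ sum to at least $c\Delta^q$. Integrate over those $x$, average over $\sigma$, and sum over $j$. ∎

Finally, fix an odd $C^\infty$ function $\psi$, supported in $[-1,1]$, with $\psi(v)=v$ for $|v|\le1/2$.

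### A.2. Proof of Proposition 1

*Step 1: perturbing one regressor.* We have
$$|\gamma_0(\tau)-\gamma_0(\tau_x)|\le\rho_x(\tau)+\sum_{j\ge1}|\gamma_j(\tau)-\gamma_j(\tau_x)|.$$
Since $\rho_x$ is bounded, Condition 3 implies (4).

For every $z\in\mathbb R^p$, including points outside the support, let $\tau(z)$ be the smallest minimizer of $(1,z^T)\gamma$ on $T$. Put $G_j(z)=\gamma_j(\tau(z))$. Adding the optimality inequalities at two points shows that $G_j$ is nonincreasing in $z_j$. Also, $|G_j|\le M$.

Let $t>0$ and $z'=z\pm te_j$. Optimality at $z'$ gives
$$s_x(\tau)\pm t\gamma_j(\tau)\ge s_x(\tau(z'))\pm tG_j(z')\ge s_x(\tau_x)\pm tG_j(z').$$
Since $G_j(z)$ lies between $G_j(z+te_j)$ and $G_j(z-te_j)$, we obtain
$$|\gamma_j(\tau)-\gamma_j(\tau_x)|\le\rho_x(\tau)/t+G_j(z-te_j)-G_j(z+te_j). \tag{8}$$

Suppose that $D_x(r)\ge\delta$, and apply (4) at a point attaining $D_x(r)$. If the first term in (4) is the larger, then $\delta\le C_0^2r$. Otherwise, (8) with $t=2C_0r$ gives
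$$G_j(z-te_j)-G_j(z+te_j)\ge\delta/(2C_0)\quad\text{for some }j. \tag{9}$$
Take $\delta=\delta_k$ and $r=A\delta_k^{1-q}$. The first alternative says $\delta_k^q\le C_0^2A$, and such indices contribute at most $2C_0^2A$ to (3).

*Step 2: a covering argument.* Fix $j$ and the coordinates other than $z_j$. Put $t_k=2C_0A\delta_k^{1-q}$, which is nondecreasing in $k$. Let $E_k\subset\mathbb R$ be the set of $z_j$ for which the inequality in (9) holds with $(t,\delta)=(t_k,\delta_k)$.

For $k=0,1,\dots$ in turn, choose a maximal family of closed intervals of radius $t_k$ with centers in $E_k$, disjoint from each other and from all intervals chosen earlier. Let $n_k$ be the number chosen at stage $k$. The function $G_j$ falls by at least $\delta_k/(2C_0)$ across each of them, and by at most $2M$ in total. Hence
$$\sum_kn_k\delta_k\le4C_0M.$$
By maximality, each point of $E_k$ is within $2t_k$ of a center chosen at some stage $i\le k$. So $|E_k|\le4t_k\sum_{i\le k}n_i$, and
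$$\sum_k\delta_k^q|E_k|\le8C_0A\sum_in_i\sum_{k\ge i}\delta_k\le64C_0^2MA.$$
Integrating over the other coordinates, using the density bound, and summing over $j$ proves (3).

*Step 3: consequences.* The case $q=1$, $\delta_0=1$ gives $\mathbb E[D_X(r)]\le Cr$. By Fatou's lemma, $\liminf_kkD_X(1/k)<\infty$ almost surely. On the other hand, $D_x(r)/r\to\infty$ as $r\to0$ if $s_x$ has a second minimizer, or if $\tau_x$ is interior and $s_x''(\tau_x)=0$. At an interior minimizer, $f^{(2)}(m(x)\mid x)=-s_x''(\tau_x)/s_x(\tau_x)^4$. This completes the proof. ∎

### A.3. Proof of Theorem 1

We first combine Proposition 1 with the usual peeling argument. Put $e_x=\hat s_x-s_x$ and
$$W_x(\delta)=I(\Omega)\sup\{|e_x(\tau)-e_x(\tau_x)|:\tau\in T,\ |\tau-\tau_x|\le\delta\}.$$

**Lemma 3.** *Let $1\le q\le2$, and suppose that $\|W_x(\delta)\|_2\le A\delta^{2-q}$ for all $x\in\mathcal X$ and $\delta\ge A^{1/q}$. If $\hat\tau_x\in T$ satisfies $\hat s_x(\hat\tau_x)\le\hat s_x(\tau_x)$, then*
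$$\mathbb E\big[I(\Omega)|\hat\tau_{X^*}-\tau_{X^*}|^q\big]\le CA.$$

*Proof.* Fix $x$ and a dyadic $\delta\ge A^{1/q}$. Let $j\ge0$ be the smallest integer with $W_x(2\delta)\le2^jA\delta^{2-q}$. By Chebyshev's inequality, the value $j$ occurs with probability at most $C4^{-j}$.

On $\Omega\cap\{\delta\le|\hat\tau_x-\tau_x|<2\delta\}$ we have $\rho_x(\hat\tau_x)\le W_x(2\delta)$, and hence $D_x(2^jA\delta^{1-q})\ge\delta$. The probability of this event is therefore at most
$$C\sum_{j\ge0}4^{-j}I\{D_x(2^jA\delta^{1-q})\ge\delta\}.$$
Multiply by $(2\delta)^q$, sum over $\delta$, and integrate over $x$. By (3), the result is at most $C\sum_j2^{-j}A$. Errors smaller than $2A^{1/q}$ contribute at most $4A$. ∎

*Step 1: upper bounds.* Partition $T$ into cells $S_j$ with lengths between $h/2$ and $h$. Define
$$N_j=I(\Omega)\max_{i=0,1,2}h^i\sup_{S_j}\|\hat\gamma^{(i)}-\gamma^{(i)}\|.$$
The deterministic error of the $i$th derivative of (1) is $O(h^{\alpha-i})$. The random error is
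$$h^{-1-i}\int K^{(i+1)}(v)\{R(\tau-hv)-R(t_j)\}\,dv$$
for any fixed $t_j\in S_j$. For $h\ge n^{-1/3}$, Lemma 1 gives
$$\|N_j\|_k\le C_k\{h^\alpha+(nh)^{-1/2}\},\qquad \max_jN_j\le C\{h^\alpha+(\log n/(nh))^{1/2}\}. \tag{10}$$

Let $q<2$ and $h=n^{-1/(2\alpha+1)}$. For $\delta\le h$, the derivative bound gives $\|W_x(\delta)\|_2\le Ch^\alpha\delta/h$. For $\delta>h$, a maximum over $O(\delta/h)$ cells gives $\|W_x(\delta)\|_2\le C_kh^\alpha(\delta/h)^{1/k}$. Choose $k\ge\max\{2,1/(2-q)\}$. Both bounds are then at most $Ch^{\alpha+q-2}\delta^{2-q}$, and Lemma 3 applies.

For $q=2$, use Lemma 3 with the second bound in (10). The case $q>2$ follows because $|\hat\tau_x-\tau_x|\le1$.

*Step 2: the first lower bound.* Let $h=n^{-1/(2\alpha+1)}$ and $\lambda=h^{\alpha-2}$. Using the points $u_j=2jh$ in $[-\ell/2,\ell/2]$, set
$$g_\sigma(u)=\frac{\lambda u^2}2+\eta h^\alpha\sum_j\sigma_j\psi\Big(\frac{u-u_j}h\Big),$$
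where $0<\eta\le1/4$ and $\eta\|\psi''\|_\infty\le1/2$. Every sparsity function then has second derivative at least $\lambda/2$. In particular, these models belong to $\mathcal U$.

Let $V_j=\{\lambda(u_j+hv):|v|\le1/4\}$. For $z_1=\lambda(u_j+hv)\in V_j$, the first order condition shows that the minimizer is
$$u=u_j+h(v-\eta\sigma_j).$$
Changing $\sigma_j$ therefore changes $m(x)$ by at least $\eta h-Ch^{\alpha+1}$. By (7), the divergence is at most $Ch^{2\alpha+1}=C/n$. Since $\sum_j|V_j|\asymp\lambda$, Lemma 2 gives
$$\mathcal R_q^*(\mathcal P)\ge\mathcal R_q^*(\mathcal U)\ge ch^{\alpha+q-2}\qquad\text{for every }q\ge1. \tag{11}$$

*Step 3: the second lower bound.* Let $h=(\eta\log n/n)^{1/(2\alpha+1)}$ for a small constant $\eta$. Take $g_j(u)=h^\alpha\psi((u-u_j)/h)$, where $u_j=2jh$ and $\ell/4\le|u_j|\le\ell/2$.

Suppose that $|z_1|\le h^\alpha/4$. Then $s_x^{g_j}-2$ is at most $-3h^\alpha/8$ at $u=u_j-h/2$, and at least $-h^\alpha/8$ outside $[u_j-h,u_j+h]$. So the minimizer lies in this interval.

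Let $\bar P_+$ and $\bar P_-$ be the uniform mixtures of $P_{g_j}^n$ over $u_j>0$ and $u_j<0$. Each has $N\asymp1/h$ components. The density differences between the $P_{g_j}$ and $P_0$ have disjoint supports, up to null sets. Hence (7) gives
$$\chi^2(\bar P_\pm,P_0^n)\le N^{-1}\exp(Cnh^{2\alpha+1})\to0$$
when $\eta$ is small. The total variation distance between the two mixtures thus tends to zero.

For the design points considered, the mode exceeds $Q_x^0(1/2)$ by at least $\ell/8$ in every component of $\bar P_+$. It is below $Q_x^0(1/2)$ by at least $\ell/8$ in every component of $\bar P_-$. Every estimator therefore has average risk at least $c$ at each such point. These points have probability of order $h^\alpha$, so $\mathcal R_q^*(\mathcal P)\ge ch^\alpha$. ∎

### A.4. Proof of Theorem 2

*Step 1: a preliminary estimator.* We construct $\tilde\tau_x$ such that
$$\mathbb E\big[I(\Omega)|\tilde\tau_{X^*}-\tau_{X^*}|^{5/2}\big]\le Cn^{-1/2}. \tag{12}$$
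The construction is a successive refinement of the kind used for the unconditional mode in [2, 12].

Condition 3 gives $\|\gamma'\|\ge1/M$ on $T$. We can therefore fix a small $w_0$, with $|T|/w_0$ an integer, such that
$$v(t,w):=\beta(t+w)-2\beta(t)+\beta(t-w)\quad\text{satisfies}\quad\|v(t,w)\|\ge w^2/(2M)$$
whenever $w\le w_0$ and $[t-w,t+w]\subset T$.

At stage $k$, partition $T$ into cells of length $w_k=2^{-k}w_0$. Start with $T_0=T$. Among the cells contained in $T_k$, choose one over which the increment of $\hat Q_x$ is smallest. Let $T_{k+1}$ consist of the points of $T$ within $2w_k$ of that cell. Continue while $w_k\ge n^{-1/5}$, and let $\tilde\tau_x$ be the midpoint of the last chosen cell.

Say that stage $k$ fails if $\tau_x\in T_k\setminus T_{k+1}$. We have $|T_k|\le Cw_k$, and later choices move by a total of $O(w_k)$. So a failure at stage $k$ leaves an error of at most $Cw_k$. If no stage fails, the error is at most $Cn^{-1/5}$. To prove (12), it suffices to show that
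$$\sum_kw_k^{5/2}\,\mathbb P(\Omega\cap\{\text{stage }k\text{ fails at }X^*\})\le Cn^{-1/2}. \tag{13}$$

Fix $x$ and write $w=w_k$. Let $H$ be $I(\Omega)$ times the supremum of $\|R(t)-R(\tau_x)\|$ over $t\in T$ with $|t-\tau_x|\le Cw$. Let $j\ge0$ be the smallest integer with $H\le2^j(w/n)^{1/2}$. By Lemma 1(c), the value $j$ has probability at most $C4^{-j}$.

Suppose that $\Omega$ holds and stage $k$ fails. By symmetry, assume that the chosen cell is $[t-w,t]$ and that $\tau_x>t+2w$. Put $v=v(t,w)$. Unimodality gives $x^Tv\le0$. The cell $[t,t+w]$ was also a candidate, so the estimate of $x^Tv$ is nonnegative. Hence
$$|x^Tv|\le C2^j(w/n)^{1/2}.$$

Put $r_{jk}=C_12^jn^{-1/2}w^{-3/2}$ with $C_1$ large, and suppose that $\|z\|_\infty<1-r_{jk}$. Then $|x^Tv|\le\|v\|/2$, so $|v_i|\ge cw^2$ for some $i\ge1$. One of the points $z'=z\pm r_{jk}e_i$ therefore satisfies $x'^Tv>0$.

This point lies in the cube, so unimodality at $x'$ forces $\tau_{x'}<t+w$. Optimality at $x'$ also gives
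$$\rho_x(\tau_{x'})\le r_{jk}|\gamma_i(\tau_{x'})-\gamma_i(\tau_x)|\le Mr_{jk}|\tau_{x'}-\tau_x|.$$
Thus $D_x(Mr_{jk})\ge w_k$. The excluded boundary layer has probability at most $Cr_{jk}$. So the probability in (13) is at most
$$C\sum_{j\ge0}4^{-j}\big[r_{jk}+\mathbb P\{D_X(Mr_{jk})\ge w_k\}\big].$$
Now $\sum_kw_k^{5/2}r_{jk}\le C2^jn^{-1/2}$. Proposition 1 with $q=5/2$ gives the same bound for the second term. This proves (13).

*Step 2: upper bounds.* For $q\ge5/2$, use $\tilde\tau_x$ and (12).

For $q<5/2$, take $h=n^{-1/(2\alpha+1)}$. Let $\hat\tau_x$ minimize the kernel estimate $\hat s_x$ over $T\cap[\tilde\tau_x-h,\tilde\tau_x+h]$.

On the event $|\tilde\tau_x-\tau_x|\le h$, the error is at most $2h$ and $\hat s_x(\hat\tau_x)\le\hat s_x(\tau_x)$. Apply Lemma 3 with exponent one, replacing $\hat\tau_x$ by $\tau_x$ off this event. The contribution to the risk is at most $Ch^{q-1}h^{\alpha-1}$.

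Off this event, the error is at most $2|\tilde\tau_x-\tau_x|$. By (12), the contribution is at most $Ch^{q-5/2}n^{-1/2}=Ch^{\alpha+q-2}$.

*Step 3: lower bounds.* For $q\le5/2$, use (11). For larger $q$, take
$$g_\pm(u)=\pm4\ell n^{-1/2}\psi(u/(4\ell)).$$
The sparsity functions are convex on $|u|\le2\ell$, decreasing to the left of this interval, and increasing to its right. So both models belong to $\mathcal U$.

For $|z_1|<n^{-1/2}$, one model has its minimizer in $u\le-\ell$ and the other in $u\ge\ell$. By (7), their divergence is $O(1/n)$. Lemma 2 with $N=1$ gives the lower bound $cn^{-1/2}$. ∎

If the term $-z_1u$ is removed from these last two models, Conditions 1 and 2 still hold. The divergence remains $O(1/n)$, while the modes differ by a fixed amount at every $x$. This proves the last assertion of Remark 1.

### A.5. Proof of Theorem 3

Put $b_n=(nh^2)^{-1/3}$. For all bandwidths in the theorem, $n^{-1/3}\ll b_n\ll h$. Let $\bar s_x(\tau)=h^{-1}\sum_kc_kQ_x(\tau+kh)$.

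*Step 1: upper bounds.* Taylor's theorem gives $|\bar s_x-s_x|\le Ch^\alpha$ and $|\bar s_x'-s_x'|\le Ch^{\alpha-1}$. For $1\le q\le2$, the bias therefore contributes at most $Ch^{\alpha+q-2}\delta^{2-q}$ to $W_x(\delta)$.

By Lemma 1(c), for fixed $\tau\in T$ and $\delta\ge n^{-1/3}$,
$$\Big\|I(\Omega)\sup_{t\in T:|t-\tau|\le\delta}|(\hat s_x-\bar s_x)(t)-(\hat s_x-\bar s_x)(\tau)|\Big\|_2\le Cb_n^{3/2}\delta^{1/2}. \tag{14}$$
If $q\le3/2$ and $\delta\ge b_n$, the right side is at most $Cb_n^q\delta^{2-q}$. Lemma 3 with $A=C(h^{\alpha+q-2}+b_n^q)$ proves the upper bound in (b).

Since $\sum_kc_k=0$, the bounds (10) also hold for (2), provided only $i=0$ is included in $N_j$. This proves (a) for $q\ge2$, as before.

For $3/2\le q<2$ and $h=n^{-1/(2\alpha+1)}$, we have $h^{\alpha+q-2}=b_n^{3/2}h^{q-3/2}\ge b_n^q$. So Lemma 3 with $A=Ch^{\alpha+q-2}$ requires a bound only for $\delta\ge b_n$. For $\delta\le h$, (14) is at most
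$$Ch^\alpha(\delta/h)^{1/2}\le Ch^\alpha(\delta/h)^{2-q}.$$
For $\delta>h$, take the maximum over cells as in Section A.3. This proves (a).

*Step 2: the stochastic lower bound.* Take $g(u)=u^2/2$ in (6), and fix $x$ with $|z_1|\le\ell/2$. Near $\tau_x$, the function $Q_x$ is cubic. Hence $\bar s_x=s_x$ and $\rho_x(\tau)=(\tau-\tau_x)^2/2$ there.

The intervals $(\tau_x+kh,\tau_x+kh+b_n]$ are disjoint, and $nb_n\to\infty$. Lemma 1(a) and the Lindeberg theorem give
$$b_n^{-2}\{\hat s_x(\tau_x+b_n)-\hat s_x(\tau_x)\}\ \xrightarrow{d}\ N\Big(\tfrac12,\ \sum_kc_k^2\;\mathbb E[(x^TJ(\tau_x)^{-1}X)^2]\Big).$$
The variance is positive. So the left side is below $-2$ with a limiting probability $\pi_x>0$.

For small $\eta>0$, (14) shows that $|\hat s_x(\tau)-\hat s_x(\tau_x)|\le b_n^2$ throughout $|\tau-\tau_x|\le\eta b_n$, with probability at least $1-C\eta-o(1)$. When both events occur, $|\hat\tau_x-\tau_x|>\eta b_n$. Choose $\eta<\pi_x/(2C)$. Fatou's lemma, applied to the integral over $x$, then gives $\mathcal R_q(\hat m,\mathcal P)\ge cb_n^q$.

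*Step 3: the bias lower bound.* Along any subsequence on which $nh^{2\alpha+1}$ is bounded, the lower bound $ch^{\alpha+q-2}$ follows from Theorem 1. We may therefore assume that $nh^{2\alpha+1}\to\infty$.

With $\lambda=h^{\alpha-2}$ and a small constant $\eta$, take
$$g(u)=\lambda u^2/2+\eta h^\alpha\sin(2\pi u/h).$$
Let $z_1=\lambda u_0$, where $|u_0|\le\ell/2$ and $|\cos(2\pi u_0/h)|\ge1/2$. These design points have probability of order $\lambda$.

The sparsity function is strictly convex, and its minimizer solves
$$u-u_0=-2\pi\eta h\cos(2\pi u/h).$$
For small $\eta$, the minimizer is thus at distance at least $\eta h$ from $u_0$.

A primitive of the sine term is $h$-periodic, so this term does not contribute to $\bar s_x$. Therefore $\bar s_x=2+\lambda u^2/2-z_1u$ for $|u|\le3\ell/4$. Elsewhere on $T$, it equals this expression plus $\phi(u)+O(h^\alpha)$. Since $h^\alpha=o(\lambda)$, the function $\bar s_x$ exceeds its value at $u_0$ by at least $\lambda(u-u_0)^2/4$ on all of $T$.

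Apply (14) and Markov's inequality on dyadic shells around $u_0$. This gives
$$\mathbb P\big(\Omega\cap\{|\hat\tau_x-\tfrac12-u_0|>\eta h/2\}\big)\le C\lambda^{-1}(b_n/h)^{3/2}=C(nh^{2\alpha+1})^{-1/2}\to0.$$
The risk is consequently at least $c\lambda h^q$. Together with Steps 1 and 2, this proves the displayed relation in (b).

The two terms balance at $h=n^{-q/(3\alpha+5q-6)}$, which satisfies $nh^5\to\infty$. The final comparison in (b) follows from
$$(3\alpha+5q-6)-q(2\alpha+1)=(\alpha-2)(3-2q).\qquad∎$$

### A.6. Proof of Theorem 4

Take $h=n^{-1/(2\alpha+1)}$, and use the cells $S_j$ and the variables $N_j$ from (10). In Steps 1 and 2 we condition on a sample in $\Omega$.

*Step 1: matching the local minimizers.* Put $B_x=\{\tau\in T:|s_x'(\tau)|\le|e_x'(\tau)|\}$. Call $x$ *regular* if $B_x$ contains neither endpoint of $T$ and $|s_x''|>|e_x''|$ on $B_x$.

For regular $x$ and $0\le t\le1$, every zero of $s_x'+te_x'$ lies in $B_x$ and is simple and interior. By the implicit function theorem and compactness, these zeros form finitely many disjoint continuous paths indexed by $t\in[0,1]$. The sign of $s_x''+te_x''$ is constant along each path. The sign of the first derivative at each endpoint of $T$ is also constant.

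Hence the sets of local minimizers of $s_x$ and $\hat s_x$ are at Hausdorff distance at most the Lebesgue measure $|B_x|$. By (5), (10) and $\|\gamma'\|\ge1/M$,
$$\mathbb E[I(\Omega)|B_{X^*}|]\le Ch^{\alpha-1}.$$
Since $|B_x|\le1$, regular points contribute at most $Ch^{\alpha-1}$ to the risk.

*Step 2: irregular points.* In the same way, $B_{X^*}$ contains an endpoint with overall probability $O(h^{\alpha-1})$. For the other condition we use the polynomial approximation argument of Yomdin's quantitative Sard theorem [17]. We claim that for $\eta\ge h^{\alpha-1}$,
$$\mathbb P\{\text{some }\tau\in S_j\text{ has }|s_X'(\tau)|\le\eta\text{ and }|s_X''(\tau)|\le\eta/h\}\le C\eta. \tag{15}$$

We may assume that $\eta$ is small and that the event is nonempty. Then $|\gamma_i'|\ge c$ throughout $S_j$ for some $i\ge1$.

Let $P$ be the Taylor polynomial of $\gamma'$ of degree $\lceil\alpha\rceil-2$ at a point of $S_j$. On this cell,
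$$\|P-\gamma'\|\le Ch^{\alpha-1},\qquad \|P'-\gamma''\|\le Ch^{\alpha-2},\qquad |P_i|\ge c/2.$$
Fix the coordinates other than $z_i$, and write $x^TP(\tau)=P_i(\tau)\{z_i-\zeta(\tau)\}$. The function $\zeta$ is rational of bounded degree. The inequalities in (15) imply
$$|z_i-\zeta(\tau)|\le C\eta,\qquad|\zeta'(\tau)|\le C\eta/h.$$
The second inequality defines a union of boundedly many intervals in $S_j$, and $\zeta$ varies by at most $C\eta$ on each. The admissible values of $z_i$ therefore have measure at most $C\eta$. This proves (15).

Apply (15) with $\eta=h^{\alpha-1}+CN_j/h$, sum over the $O(1/h)$ cells, and take expectations. The probability of an irregular point is $O(h^{\alpha-2})$. This proves the upper bound.

*Step 3: the lower bound.* Choose $\xi\in C^\infty$, supported in $[-1,1]$, with integral zero and with $\xi(v)=v^2$ for $|v|\le1/2$. Put $\lambda=h^{\alpha-2}$. Using the points $u_j=(2+\|\xi'\|_\infty)jh$ in $[-\ell/2,\ell/2]$, set
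$$g_\sigma(u)=-\frac{\lambda u^2}2+h^\alpha\sum_j\sigma_j\xi\Big(\frac{u-u_j}h\Big).$$
Let $V_j=\{-\lambda u_j+\lambda hv:|v|\le1/4\}$. For $z_1=-\lambda u_j+\lambda hv\in V_j$ and $|u-u_j|\le h/2$,
$$s_x'=\lambda\{(2\sigma_j-1)(u-u_j)-hv\}.$$

If $\sigma_j=1$, there is a local minimum at $u=u_j+hv$. If $\sigma_j=0$, the only stationary point in $[-\ell,\ell]$ is a strict local maximum. Indeed, the spacing of the $u_i$ prevents $s_x'$ from vanishing on the support of any other bump.

Changing $\sigma_j$ therefore changes $\mathcal M(x)$ by at least $\ell/3$ in Hausdorff distance. By (7), the divergence is $O(1/n)$. Since $\sum_j|V_j|\asymp\lambda$, Lemma 2 gives the lower bound $ch^{\alpha-2}$. ∎
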